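\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Resolvent Approach to Non--Commutative Central Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Hamdan's quantitative free, Boolean, bi--free and bi--Boolean central limit theorems, in which the error is measured by the $R$--transform or the self--energy on a small Stolz angle. The rate is $1/\sqrt n$ for standardized laws with finite third moments. On the line it is $1/n$ if the third moment vanishes and the fourth is finite. All of these bounds come, with explicit constants, from one linear equation for the centred resolvent of an ordinary random variable. Weak convergence follows as well, provided in the bi--Boolean case that the convolution powers are probability measures.
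\end{abstract}

\maketitle

\section{Introduction}

Each notion of independence in non--commutative probability comes with a convolution and a central limit theorem (CLT). The limit is the semicircle law for Voiculescu's free independence \cite{V85}, and the symmetric Bernoulli law for the Boolean convolution of Speicher and Woroudi \cite{SW}. Both theories have versions for pairs of variables: the bi--free theory \cite{V1,V2,HW,HHW} and the bi--Boolean theory \cite{GS}.

Rates in the free CLT, in Kolmogorov distance, are due to Kargin \cite{Kargin}, Chistyakov and G\"otze \cite{CG}, and Maejima and Sakuma \cite{MS1}, among others. For the Boolean CLT in L\'evy distance, see \cite{AS,Salazar,MS2}. Hamdan \cite{Hamdan} treated all four convolutions, using distances built from their linearizing transforms. For standardized laws with finite third moments he obtained the rate $1/\sqrt n$, and on the line he obtained $1/n$ when the third moment is zero and the fourth is finite. These transform distances are the only ones considered here.

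His proof is a renormalization argument, and its analytic content is that the initial law lies at finite distance from the limit. In the free case this is drawn from a theorem of Benaych--Georges \cite{BG}, which is proved by expanding the Cauchy transform, inverting the expansion in a cone, and identifying the coefficients with cumulants. Each of the other three cases uses an expansion of its own. A tightness argument supplies a domain for the bi--free transform, and continuity theorems from \cite{HW,GS} give weak convergence.

This paper proves the four theorems without those results (see theorems \ref{free}, \ref{bool}, \ref{bifree} and \ref{bibool}). The constants, which in \cite{Hamdan} depend on the law in an unspecified way, become explicit multiples of a moment. Two points in the planar statements need care. The bi--Boolean powers need not be probability measures, so their weak convergence is asserted only when they are. The bi--free bound excludes the case where $n=1$ and the Stolz angle has the maximal size that we allow. Section \ref{examples} shows that neither restriction can be removed.

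\bigskip

The idea is to estimate a random variable and to average only at the end. Let $X$ have the given law, and let $W$ be the resolvent of $X$ at a suitable point, divided by its mean and then centred. The $R$--transform ($\theta=1$) and the self--energy at $1/z$ ($\theta=0$) both take the form $K=\Ex[XW]$, where
\[
W=z(X-K)+z(X-\theta K)W.
\]
This equation shows that $W$ is close to $zX$, and so $K$ is close to $z$. For a pair $(X,Y)$, the planar transforms involve just one more quantity, $\Ex[WW']$, which is then close to $zw\,\Ex[XY]$. Thus one pointwise inequality, \eqref{key} below, serves for every case.

Centred resolvents are a known tool. Haagerup \cite{Haagerup} used them to prove the additivity of the $R$--transform (see also \cite[\S2.5]{Tao}), and Voiculescu \cite{V2} carried that method over to two variables. Here they are used to bound remainders. The bound on the self--energy and the domain of the $R$--transform in section \ref{prelim} are due to Maassen \cite{Maassen}; we include direct proofs. The final rescaling is standard and is the same as in \cite{Kargin,Hamdan}. The closest earlier remainder estimate that we know is \cite[Theorem 3.1]{MS1}, which is linear in the third absolute moment. It holds on a full disc, but concerns only the free case and measures of small support.

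Sections 2 and 4 express the transforms in one and two variables in terms of $W$. The corresponding theorems are stated and proved in sections 3 and 5.

\section{Preliminary results and notation}\label{prelim}

Let $\mathcal M_0^k$ be the set of probability measures on $\R$ with mean $0$, variance $1$ and finite $k$--th moment $m_k$. For a probability measure on $\R$ or $\R^2$, put
\[
a_k(\mu)=\int(1+|x|)^k\,d\mu(x).
\]
Moments are Lebesgue integrals, so $a_k$ is finite on $\mathcal M_0^k$. We write $\lambda\mu$ for the image of $\mu$ under $x\mapsto\lambda x$.

Throughout, we fix a \emph{Stolz angle}
\[
\Delta=\Delta_{\alpha,\beta}=\{x+iy:\ |x|<-\alpha y,\ y>-\beta\}\qquad(\alpha,\beta>0)
\]
contained in the disc $D=\{|z+i/4|<1/4\}=\{\im(1/z)>2\}$. The inclusion means that $q:=2\beta(1+\alpha^2)\le1$. Let $\Delta^{\pm}$ be the union of $\Delta$ and its complex conjugate. For $z\in\Delta^\pm$, the quantity $\delta=\delta(z):=2/|\im(1/z)|=2|z|^2/|\im z|$ satisfies
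\begin{equation}\label{delta}
2|z|\le\delta\le2\sqrt{1+\alpha^2}\,|z|,\qquad \delta<q\le1,\qquad \delta(z/\sqrt n)=\delta(z)/\sqrt n .
\end{equation}

\subsection{The free and Boolean transforms}

The \emph{Cauchy transform} and the \emph{self--energy} of a probability measure $\mu$ on $\R$ are
\[
G_\mu(\zeta)=\int\frac{d\mu(x)}{\zeta-x},\qquad E_\mu(\zeta)=\zeta-\frac1{G_\mu(\zeta)}\qquad(\zeta\in\C\setminus\R).
\]
The \emph{$R$--transform} is defined for small $z\in\Delta^\pm$ by $G_\mu(1/z+R_\mu(z))=z$, using the branch of $G_\mu^{-1}$ that tends to infinity non--tangentially, and is then continued analytically. Free convolution $\boxplus$ and Boolean convolution $\uplus$ are the operations on probability measures that add $R$--transforms and self--energies, respectively \cite{BV,SW}.

To treat both at once, set
\[
\theta=1,\quad K_\mu(z)=R_\mu(z)\quad\text{(free case)},\qquad\qquad
\theta=0,\quad K_\mu(z)=E_\mu(1/z)\quad\text{(Boolean case)}.
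\]
In either case the defining equation can be written as
\begin{equation}\label{def}
K_\mu(z)=E_\mu(\zeta),\qquad\text{where }\zeta=1/z+\theta K_\mu(z).
\end{equation}
The definitions give $K_{\lambda\mu}(z)=\lambda K_\mu(\lambda z)$ for $\lambda>0$. The law with $K(z)=z$ is the standard semicircle law $\rho_{sc}$ if $\theta=1$, and the uniform law $\rho_b$ on $\{-1,1\}$ if $\theta=0$.

\begin{lemma}\label{resolvent}
Let $X$ be a random variable with law $\mu\in\mathcal M_0^2$, let $\zeta\in\C\setminus\R$, and define the centred resolvent
\[
W=\frac{1}{G_\mu(\zeta)(\zeta-X)}-1.
\]
Then $E_\mu(\zeta)=\Ex[XW]$ and $|E_\mu(\zeta)|\le\|W\|_2\le1/|\im\zeta|$.
\end{lemma}

\begin{proof}
By its definition, $W$ is bounded, has mean zero, and satisfies
\begin{equation}\label{linear}
(\zeta-X)W=X-E_\mu(\zeta).
\end{equation}
Taking expectations gives $E_\mu(\zeta)=\Ex[XW]$, which has modulus at most $\|W\|_2$ by Cauchy--Schwarz. Multiplying \eqref{linear} by $\overline W$ and taking the imaginary part of the expectation gives
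\[
|\im\zeta|\,\|W\|_2^2=\big|\im\Ex[X\overline W]\big|\le\|W\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{domain}
If $\mu\in\mathcal M_0^2$, then $K_\mu$ is analytic on $\Delta^\pm$, and \eqref{def} holds there with $|\im\zeta|\ge1/\delta$.
\end{lemma}

\begin{proof}
Only $\theta=1$ needs an argument. For $|r|\le1$ we have $|\im(1/z+r)|\ge2/\delta-1\ge1/\delta$, so $|E_\mu(1/z+r)|\le\delta<1$ by lemma \ref{resolvent}. By Rouch\'e's theorem, $r-E_\mu(1/z+r)$ has exactly one zero $r(z)$ in the unit disc. This zero is simple, hence analytic in $z$. It is also bounded, so $1/z+r(z)$ is the branch of $G_\mu^{-1}$ that defines $R_\mu$.
\end{proof}

\subsection{Weak convergence via Cauchy transforms}

For a measure on $\R^2$, the Cauchy transform is $G_\mu(\zeta,\omega)=\int(\zeta-x)^{-1}(\omega-y)^{-1}\,d\mu(x,y)$. We will use the following standard criterion.

\begin{lemma}\label{weak}
Let $\nu_n,\nu$ be probability measures on $\R^d$, $d\in\{1,2\}$, and let $U$ be an open subset of $(\C\setminus\R)^d$ meeting every component. Suppose that each $u\in U$ is the limit of points $u_n$ with $G_{\nu_n}(u_n)\to G_\nu(u)$. Then $\nu_n\to\nu$ weakly.
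\end{lemma}

\begin{proof}
The Cauchy kernel at $u_n$ converges uniformly on $\R^d$ to the kernel at $u$, which vanishes at infinity. So every vague subsequential limit $\nu'$ of $(\nu_n)$ has $G_{\nu'}=G_\nu$ on $U$. The identity theorem and Stieltjes inversion give $\nu'=\nu$. Thus $\nu_n\to\nu$ vaguely, and also weakly because $\nu$ has mass one.
\end{proof}

\section{Resolvent proofs of the free and Boolean CLTs}

Fix any $\epsilon>0$ with $\Delta_{\epsilon,\epsilon}\subseteq D$. The distances of \cite{Hamdan} are
\[
d^{(k)}_{\mathrm{Free}}(\mu,\nu)=\sup_{z\in\Delta_{\epsilon,\epsilon}}\frac{|R_\mu(z)-R_\nu(z)|}{|z|^k},\qquad
d^{(k)}_{\mathrm{Bool}}(\mu,\nu)=\sup_{z\in\Delta_{\epsilon,\epsilon}}\frac{|E_\mu(1/z)-E_\nu(1/z)|}{|z|^k}.
\]

\begin{theorem}[Free Berry--Esseen]\label{free}
Let $\mu\in\mathcal M_0^3$ and $\mu_n=\frac1{\sqrt n}\mu^{\boxplus n}$. For every $n\ge1$,
\[
d^{(2)}_{\mathrm{Free}}(\mu_n,\rho_{sc})\le\frac{5a_3(\mu)}{\sqrt n},
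\]
and $\mu_n\to\rho_{sc}$ weakly. If also $m_3(\mu)=0$ and $m_4(\mu)<\infty$, then $d^{(3)}_{\mathrm{Free}}(\mu_n,\rho_{sc})\le12a_4(\mu)/n$.
\end{theorem}

\begin{theorem}[Boolean Berry--Esseen]\label{bool}
Let $\mu\in\mathcal M_0^3$ and $\mu_n=\frac1{\sqrt n}\mu^{\uplus n}$. For every $n\ge1$,
\[
d^{(2)}_{\mathrm{Bool}}(\mu_n,\rho_b)\le\frac{5a_3(\mu)}{\sqrt n},
\]
and $\mu_n\to\rho_b$ weakly. If also $m_3(\mu)=0$ and $m_4(\mu)<\infty$, then $d^{(3)}_{\mathrm{Bool}}(\mu_n,\rho_b)\le12a_4(\mu)/n$.
\end{theorem}

\begin{remark}
In \cite[Theorems 3.1 and 3.2]{Hamdan} the numerators are $|m_3(\mu)|+C(\mu)$ and $m_4(\mu)+C(\mu)$. Those statements follow on taking $C(\mu)=5a_3(\mu)$ and $C(\mu)=12a_4(\mu)$, respectively.
\end{remark}

All four theorems of this paper rest on the next proposition, which holds for any $\Delta\subseteq D$.

\begin{proposition}\label{main}
Let $X$ have law $\mu\in\mathcal M_0^3$ and let $z\in\Delta^\pm$. Write $K=K_\mu(z)$ and $A=1+|X|$, and let $W$ be the centred resolvent at $\zeta=1/z+\theta K$. Then $|K|\le\|W\|_2\le\delta$, and pointwise
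\begin{equation}\label{key}
|W|\le\delta A,\qquad |W-zX|\le\delta^2A^2.
\end{equation}
Consequently,
\begin{equation}\label{remainder}
|K-z|\le a_{k+1}(\mu)\,\delta^k
\end{equation}
for $k=2$, and also for $k=3$ if $m_3(\mu)=0$ and $m_4(\mu)<\infty$.
\end{proposition}

\begin{proof}
Lemmas \ref{resolvent} and \ref{domain} give $K=\Ex[XW]$ and $|K|\le\|W\|_2\le\delta<1$. By \eqref{linear}, $|W|=|X-K|/|\zeta-X|\le\delta A$. Multiplied by $z$, equation \eqref{linear} becomes
\begin{equation}\label{recursion}
W-zX=z\big((X-\theta K)W-K\big).
\end{equation}
Since $|z|\le\delta/2$, the right side has modulus at most $\frac\delta2(\delta A^2+\delta)\le\delta^2A^2$. This proves \eqref{key}. The case $k=2$ of \eqref{remainder} follows, because $K-z=\Ex[X(W-zX)]$.

For $k=3$, multiply \eqref{recursion} by $X$, take expectations, and use $\Ex X^3=0$:
\[
K-z=z\big(\Ex[X^2(W-zX)]-\theta K^2\big).
\]
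By \eqref{key}, this has modulus at most $\frac\delta2(\delta^2a_4(\mu)+\delta^2)\le\delta^3a_4(\mu)$.
\end{proof}

\subsection{Proof of theorems \ref{free} and \ref{bool}}\label{proof1}
The transform of $\mu_n$ is $K_n(z)=\sqrt n\,K_\mu(z/\sqrt n)$. Applying \eqref{remainder} at $z/\sqrt n$ gives
\begin{equation}\label{scaled}
|K_n(z)-z|\le a_{k+1}(\mu)\,\delta(z)^k\,n^{-(k-1)/2}\qquad(z\in\Delta^\pm).
\end{equation}
For $\Delta=\Delta_{\epsilon,\epsilon}$ we have $\epsilon<1/2$, so $\delta\le\sqrt5\,|z|$ by \eqref{delta}. Since $5^{3/2}<12$, the stated rates follow.

For weak convergence, put $\zeta_n=1/z+\theta K_n(z)$, which is not real since $|K_n|\le\delta<1$. Equation \eqref{def} for $\mu_n$ says that $G_{\mu_n}(\zeta_n)=1/(\zeta_n-K_n(z))$. This holds for small $z$, and hence on $\Delta^\pm$ by the identity theorem. As $K_n(z)\to z$, the right side tends to the Cauchy transform of the limit law at $1/z+\theta z=\lim\zeta_n$. Lemma \ref{weak} now applies with the open set $U=\{1/z+\theta z:z\in\Delta^\pm\}$. \qed

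\section{Bi--free and bi--Boolean transforms}

Let $\mu$ be a probability measure on $\R^2$ with marginals $\mu^{(1)},\mu^{(2)}$. Abbreviate
\[
K=K_{\mu^{(1)}}(z),\qquad K'=K_{\mu^{(2)}}(w),\qquad \zeta=1/z+\theta K,\qquad \omega=1/w+\theta K'.
\]

\subsection{Definitions}
The \emph{bi--free partial $R$--transform} $R_\mu(z,w)$ (for $\theta=1$) and the \emph{partial self--energy} $E_\mu(1/z,1/w)$ (for $\theta=0$) are given by
\begin{equation}\label{Phi}
\Phi_\mu(z,w)=zK+wK'+S,\qquad
S=\begin{cases}
1-\dfrac{zw}{G_\mu(\zeta,\omega)}&\text{if }\theta=1,\\[3mm]
\dfrac{G_\mu(\zeta,\omega)}{G_{\mu^{(1)}}(\zeta)\,G_{\mu^{(2)}}(\omega)}-1&\text{if }\theta=0.
\end{cases}
\end{equation}
The former is at first defined only for small $z,w\in\Delta^\pm$. A change of variables gives $\Phi_{\lambda\mu}(z,w)=\Phi_\mu(\lambda z,\lambda w)$ for $\lambda>0$.

The convolutions ${\boxplus\boxplus}$ and ${\uplus\uplus}$ are defined by adding these transforms. The $n$--th convolution power of $\mu$, dilated by $1/\sqrt n$, will again be called $\mu_n$, so that
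\begin{equation}\label{power}
\Phi_{\mu_n}(z,w)=n\,\Phi_\mu(z/\sqrt n,w/\sqrt n).
\end{equation}
The bi--free convolution of two probability measures is a probability measure \cite[Definition 2.4]{HHW}. This can fail for ${\uplus\uplus}$ (see the errata in \cite{GS}), and in that case we regard $\mu_n$ as given by its transform \eqref{power}. When $\mu_n$ is a probability measure, its marginals are the normalized free or Boolean powers of those of $\mu$. For $\theta=1$ this is \cite[Proposition 2.6]{HHW}. For $\theta=0$ it follows by letting one variable tend to $0$ in \eqref{power}, since then $\Phi$ tends to $zK$ or $wK'$ by dominated convergence.

\subsection{The transforms in terms of resolvents}
Suppose that $(X,Y)$ has law $\mu$, with both marginals in $\mathcal M_0^2$, and let $z,w\in\Delta^\pm$. Let $W$ and $W'$ be the centred resolvents of $X$ at $\zeta$ and of $Y$ at $\omega$, and put $\eta=\max(\delta(z),\delta(w))<1$.

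\begin{lemma}\label{covariance}
The number $H=\Ex[WW']$ satisfies $|H|\le\eta^2$. The transform $\Phi_\mu$ is defined on all of $\Delta^\pm\times\Delta^\pm$, where
\[
\Phi_\mu(z,w)=zK+wK'+\frac{H}{1+\theta H}.
\]
\end{lemma}

\begin{proof}
Lemmas \ref{resolvent} and \ref{domain} give $|H|\le\|W\|_2\|W'\|_2\le\eta^2<1$. Since $W$ and $W'$ have mean zero,
\[
\frac{G_\mu(\zeta,\omega)}{G_{\mu^{(1)}}(\zeta)\,G_{\mu^{(2)}}(\omega)}=\Ex[(1+W)(1+W')]=1+H\ne0.
\]
Substitute this in \eqref{Phi}, noting that the denominator on the left is $zw$ when $\theta=1$.
\end{proof}

\section{Extension to the bi--free and bi--Boolean CLTs}

For $c\in[-1,1]$, let $\mathcal M^3_{0,c}(\R^2)$ be the set of laws of pairs $(X,Y)$ with marginals in $\mathcal M_0^3$ and $\Ex[XY]=c$. The bi--free Gaussian $\gamma_c$ and the bi--Boolean Gaussian $\tilde\gamma_c$ are the laws whose respective transforms $\Phi$ equal
\[
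Q(z,w)=z^2+w^2+czw.
\]
The first exists by \cite[Theorem 3.1]{HHW} and has marginals $\rho_{sc}$. The second gives mass $(1+cxy)/4$ to each $(x,y)\in\{-1,1\}^2$.

The distances $d_{\mathrm{BF}}$ (for $\theta=1$) and $d_{\mathrm{BB}}$ (for $\theta=0$) between $\mu$ and $\nu$ are
\[
\sup_{z,w\in\Delta^\pm}\frac{|\Phi_\mu(z,w)-\Phi_\nu(z,w)|}{\sum_{k+l=3}|z|^k|w|^l}.
\]
In \cite[Theorems 5.1 and 5.2]{Hamdan}, $\Delta$ is an unspecified small Stolz angle inside $D$. Here it is any $\Delta_{\alpha,\beta}\subseteq D$. Recall that $q=2\beta(1+\alpha^2)\le1$, with equality only if two corners of $\Delta$ other than $0$ lie on the boundary of $D$.

\begin{theorem}[Bi--free Berry--Esseen]\label{bifree}
Let $\mu\in\mathcal M^3_{0,c}(\R^2)$ and $\mu_n=\frac1{\sqrt n}\mu^{{\boxplus\boxplus}n}$. For every $n\ge1$ if $q<1$, and for every $n\ge2$ if $q=1$,
\[
d_{\mathrm{BF}}(\mu_n,\gamma_c)\le\frac{32(1+\alpha^2)^{3/2}}{1-q^2/n}\cdot\frac{a_3(\mu)}{\sqrt n}.
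\]
Moreover, $\mu_n\to\gamma_c$ weakly.
\end{theorem}

\begin{theorem}[Bi--Boolean Berry--Esseen]\label{bibool}
Let $\mu\in\mathcal M^3_{0,c}(\R^2)$ and $\mu_n=\frac1{\sqrt n}\mu^{{\uplus\uplus}n}$. For every $n\ge1$,
\[
d_{\mathrm{BB}}(\mu_n,\tilde\gamma_c)\le24(1+\alpha^2)^{3/2}\,\frac{a_3(\mu)}{\sqrt n}.
\]
Moreover, $\mu_n\to\tilde\gamma_c$ weakly along any sequence $n\to\infty$ for which the $\mu_n$ are probability measures.
\end{theorem}

\begin{proof}[Proof of theorems \ref{bifree} and \ref{bibool}]
Write $a_3=a_3(\mu)$ and $A=1+\sqrt{X^2+Y^2}$. Applying \eqref{key} to both marginals gives
\[
|WW'-zwXY|\le|W-zX|\,|W'|+|zX|\,|W'-wY|\le2\eta^3A^3,
\]
so $|H-czw|\le2a_3\eta^3$. By \eqref{remainder}, each of $|zK-z^2|$ and $|wK'-w^2|$ is at most $a_3\eta^3/2$. Finally, $H/(1+H)$ differs from $H$ by $|H|^2/|1+H|\le\eta^4/(1-\eta^2)$. Lemma \ref{covariance} therefore yields
\[
|\Phi_\mu(z,w)-Q(z,w)|\le\frac{(3+\theta)\,a_3\,\eta^3}{1-\theta\eta^2}.
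\]
We apply this at $(z,w)/\sqrt n$ and use \eqref{power} to get
\begin{equation}\label{scaled2}
|\Phi_{\mu_n}(z,w)-Q(z,w)|\le\frac{(3+\theta)\,a_3\,\eta^3}{(1-\theta\eta^2/n)\sqrt n}.
\end{equation}
By \eqref{delta}, $\eta<q$ and $\eta^3\le8(1+\alpha^2)^{3/2}(|z|^3+|w|^3)$. This proves both rates.

For weak convergence, mark with a subscript $n$ the quantities in \eqref{Phi} that belong to $\mu_n$. By \eqref{scaled} and \eqref{scaled2}, $K_n\to z$, $K_n'\to w$ and $S_n\to czw$, and these limits are the values of $K$, $K'$ and $S$ for the Gaussian. According as $\theta=1$ or $\theta=0$, definition \eqref{Phi} reads
\[
(1-S_n)\,G_{\mu_n}(\zeta_n,\omega_n)=zw\qquad\text{or}\qquad
G_{\mu_n}(1/z,1/w)=\frac{1+S_n}{(1/z-K_n)(1/w-K_n')}.
\]
The first relation extends from small $z,w$ to $\Delta^\pm\times\Delta^\pm$ by the identity theorem. Since $|czw|<1$, in both cases $G_{\mu_n}(\zeta_n,\omega_n)$ tends to the Cauchy transform of the Gaussian at $\lim(\zeta_n,\omega_n)$. We conclude by lemma \ref{weak} on $U\times U$, with $U$ as in section \ref{proof1}.
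\end{proof}

\subsection{Necessity of the two restrictions}\label{examples}
The following examples are not used in the proofs.

\begin{remark}
If $q=n=1$, the bi--free distance can be infinite. Let $X=Y$ be the centred two--valued variable with $X^2=2\alpha X+1$. A centred function of $X$ is a multiple of $X$, so $W=KX$, and $H=K^2$ when $w=z$. Multiplying \eqref{recursion} by $X$ and averaging gives $K^2+(1/z-2\alpha)K=1$. As $z$ tends to the corner $\beta(\alpha-i)$ of $\Delta$, we have $1/z\to2\alpha+2i$, and hence $K\to-i$. Thus $1+H\to0$, and $R_\mu(z,z)$ is unbounded.
\end{remark}

\begin{remark}
In theorem \ref{bibool}, $\mu_n$ can fail to be a probability measure for all large $n$. Given a symmetric, finitely supported $p\in\mathcal M_0^3$ with no atom at $0$, define a signed measure by
\[
\nu_p(\{(x,y)\})=\tfrac12\,p(\{y\})\,(1+cx/y)\qquad(x=\pm1,\ y\in\operatorname{supp}p).
\]
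It has marginals $\rho_b$ and $p$, covariance $c$, and Cauchy transform $G_{\rho_b}(\zeta)G_p(\omega)(1+c/(\zeta\omega))$. So $S=czw$, and by \eqref{power} its normalized bi--Boolean power is $\nu_{p_n}$, where $p_n=\frac1{\sqrt n}p^{\uplus n}$.

Take $c=1/5$ and $p$ uniform on $\{\pm1/5,\pm7/5\}$, so that $\nu_p\in\mathcal M^3_{0,c}(\R^2)$. Then $E_{p_n}$ is an odd rational function with simple poles of positive residue at $0$ and $\pm1/\sqrt n$. Hence $p_n$ is symmetric and finitely supported, has no atom at $0$, and has an atom $y\in(0,1/\sqrt n)$, at a zero of $1/G_{p_n}$. For $n\ge25$, the mass of $\nu_{p_n}$ at $(-1,y)$ is negative.
\end{remark}

\end{document}
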